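# On the Exact Minimax Risk of Uniform Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density on the real line is to be estimated from $n$ observations contaminated by uniform errors on $[-h,h]$. The half-width $h=o(n)$ is known and may vary with $n$. The density lies in a nondegenerate class defined by a Sobolev bound of order $s>0$ and a moment bound of order $p\ge1$, and its support may be unbounded. We determine the minimax mean integrated squared error up to a factor $1+o(1)$ whenever $nh^{2s+2}$ tends to zero or to infinity. When $nh^{2s+2}\asymp1$ we determine its order. For fixed $h$ this gives the exact constant in the known rate $n^{-2s/(2s+3)}$. The constant involves Gini's mean difference and is attained by an estimator that uses no parameter of the class. For narrow errors there is a plateau: if $nh^{2s+1}\to\infty$ and $nh^{2s+2}\to0$, the minimax risk does not depend on the sample size to first order.

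*AMS Subject Classification:* Primary 62G20. Secondary 62G07.

*Key-words:* Adaptation; deconvolution; Gini mean difference; Pinsker constant; uniform distribution.

## 1. Introduction and summary

Additive uniform error is a simple model for motion blur, and for rounding to a randomly placed grid. Removing it is an unusual inverse problem. The classical theory of deconvolution, as in Fan [10], divides by the characteristic function of the error, and for a uniform error this function has infinitely many zeros.

The effect of these zeros on rates of convergence has received much attention. Hall and Meister [17] and Meister [18] showed that they can slow the rate. Groeneboom and Jongbloed [15] and Delaigle and Meister [5] showed that they do not when the support has a finite left endpoint. On the whole line, Feuerverger, Kim and Sun [11] obtained a mean integrated squared error of order $n^{-2s/(2s+3)}$ for densities of Sobolev smoothness $s>1/2$ with finite variance. Belomestny and Goldenshluger [2] reduced the requirement to a moment of any order above one and showed that moment conditions are needed. Goldenshluger and Kim [13] treated pointwise risk under heavy tails.

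Less is known about constants. The factor $F(1-F)$, where $F$ is the unknown distribution function, appears in the variance of the kernel estimators of [15] and van Es [8]. The latter paper also expands the integrated risk at a fixed, twice differentiable density. When the support lies in a known interval of length $2h$, the model is equivalent to current status censoring (see Groeneboom and Jongbloed [16]), for which Efromovich [6] has given a sharp minimax theory. These are the results closest to ours. Errors that shrink with $n$ have been studied for the standard deconvolution kernel estimator by Delaigle [4] and by van Es and Gugushvili [9].

We ask for the exact asymptotic value of the minimax risk on the whole line, and for its dependence on the known half-width $h=o(n)$. We work over nondegenerate Sobolev classes with a moment bound of order $p\ge1$. The case $p=2$, $h=1$ is the setting of [11]. As $h$ increases, the risk has the successive orders
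$$n^{-2s/(2s+1)},\qquad h^{2s},\qquad (h/n)^{2s/(2s+3)},$$
with transitions at $h\asymp n^{-1/(2s+1)}$ and $h\asymp n^{-1/(2s+2)}$. We find the exact constant in all three ranges and throughout the first transition. At the second transition we obtain only the order.

Section 2 defines the parameter classes and recalls the known bounds. In subsection 3.1 we construct an empirical characteristic function that vanishes at the zeros of the error transform. The main theorem is stated in subsection 3.2 and proved in subsections 3.3 and 3.4. Section 4 gives an adaptive estimator for fixed $h$, and more generally for the third range apart from logarithmic margins.

Several of our tools are established ones. The window and the Gaussian prior are due to Pinsker [20]; see Golubev [14] for densities and Cavalier and Tsybakov [3] for inverse problems. The use of the van Trees inequality follows Gill and Levit [12] and Belitser and Levit [1]. Blockwise shrinkage goes back to Efromovich and Pinsker [7], and voting over subsamples to Nemirovsky and Yudin [19].

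Our notation is as follows. Limits are taken as $n\to\infty$ unless stated otherwise. We write $a_n\ll b_n$ for $a_n=O(b_n)$, $a_n\asymp b_n$ when this holds in both directions, and $a_n\sim b_n$ for $a_n/b_n\to1$. The $L^2(\mathbb R)$ norm is $\|\cdot\|$, $x_+=\max(x,0)$, and $\operatorname{sinc}t=\sin t/t$. For a symmetric set $B$ and Hermitian functions $a,b$, meaning $a(-t)=\overline{a(t)}$, the inner product $\langle a,b\rangle_B=(2\pi)^{-1}\int_Ba\bar b$ is real. Its norm is written $|\cdot|_B$. Constants $C$ may depend on the parameter class, but not on $n$ or $h$.

## 2. Rate optimal deconvolution

### 2.1. Preliminaries

We observe
$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n,$$
where all the $X_j$ and $\varepsilon_j$ are independent. The $\varepsilon_j$ have the uniform density $f_\varepsilon$ on $[-h,h]$, with $h=h_n>0$ known. The $X_j$ have density $f$, distribution function $F$ and characteristic function $\varphi=\mathcal Ff$, where $\mathcal Fu(t)=\int u(x)e^{itx}dx$. Thus $\varphi_Y(t)=\varphi(t)\operatorname{sinc}(ht)$.

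With $X'$ an independent copy of $X$, put
$$\|u\|_s^2=\frac1{2\pi}\int|t|^{2s}|\mathcal Fu(t)|^2dt,\qquad D_p(f)=(\mathbb E|X-X'|^p)^{1/p}.$$
Then $D_2^2$ is twice the variance, and
$$G(f)=D_1(f)=2\int F(1-F)$$
is Gini's mean difference. For fixed $s,Q,M>0$ and $p\ge1$, the parameter class and its minimax risk are
$$\Theta=\Big\{f\ge0:\ \int f=1,\ \|f\|_s^2\le Q,\ D_p(f)\le M\Big\},\qquad 
\mathcal R_n=\inf_{\hat f}\sup_{f\in\Theta}\mathbb E\|\hat f-f\|^2 .$$
On $\Theta$ we have $G(f)\le M$ and $\|f\|^2\le Q+1/\pi$.

We always assume that $\Theta$ is *nondegenerate*, meaning that some $f\in\Theta$ has $\|f\|_s^2<Q$. With $\alpha=3/(2s+3)$, the numbers
$$Q_*=\sup_{f\in\Theta}\,(Q-\|f\|_s^2),\qquad 
\Lambda=\sup_{f\in\Theta}\,(Q-\|f\|_s^2)^{\alpha}G(f)^{1-\alpha}\tag{2.1}$$
are then positive and finite.

Pinsker's window is $W_T(t)=(1-|t/T|^s)_+$. It satisfies $\int_0^Tt^2W_T^2\,dt=2s^2T^3/\{3(s+3)(2s+3)\}$. Minimizing over $T$ gives, for $q,a\ge0$,
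$$\inf_{T>0}\Big\{qT^{-2s}+\frac a\pi\int_0^Tt^2W_T^2\,dt\Big\}=P_s\,q^\alpha a^{1-\alpha},\qquad 
P_s=\frac{(2s+3)^\alpha}{3}\Big(\frac{s}{\pi(s+3)}\Big)^{1-\alpha}.\tag{2.2}$$

### 2.2. Known mean integrated squared error bounds

We quote the following for comparison. It is not used in our proofs.

**Theorem 2.1** (Feuerverger, Kim and Sun [11]). *Let $h=1$ and $s>1/2$. If $\|f\|_s<\infty$ and $X$ has finite variance, then the estimator of* [11] *satisfies $\mathbb E\|\hat f-f\|^2\ll n^{-2s/(2s+3)}$.*

**Remark 2.2.** By [2], the same rate is attainable over Sobolev classes with a bounded absolute moment of any order greater than one. Both results concern a fixed width, and neither identifies the minimax constant.

## 3. Exact uniform deconvolution

### 3.1. Motivation for the estimator

We use the interpretation of the model as interval censoring, described in [16]. Attach to each observation the grid $\Gamma_j=Y_j+h+2h\mathbb Z$. Given $X_j$, the residue of $Y_j$ modulo $2h$ is uniform. Hence the grids are independent, uniformly placed, and independent of $X_1,\dots,X_n$. The observation $Y_j$ is the midpoint of the cell of $\Gamma_j$ that contains $X_j$.

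The zeros of $\varphi_Y$ at $k\pi/h$, $k\ne0$, express the uniformity of the residues. The empirical characteristic function misses these zeros because the sample residues are not exactly uniform. In [11] this is repaired by subtracting a corrector function. We instead spread each observation over a short interval, chosen so that the residues become exactly uniform.

Suppose $n\ge1+h$, and put
$$m=\big\lfloor\{n/(1+h)\}^{1/2}\big\rfloor ,$$
so that $1\le m<n$. Let $\ell_j$ be the $m$-th smallest of the numbers $(Y_j-Y_i)\bmod 2h$, $i\ne j$. Modulo $2h$, the intervals $(Y_j-\ell_j,Y_j]$ cover the circle exactly $m$ times, almost surely. Therefore
$$g_n(y)=\frac1{2hm}\sum_{j=1}^n1\{Y_j-\ell_j<y\le Y_j\}$$
is a probability density whose characteristic function $\Phi_n=\mathcal Fg_n$ vanishes at every zero of $\operatorname{sinc}(ht)$. Our basic estimator is
$$\hat f(x)=\frac1{2\pi}\int W(t)Z_n(t)e^{-itx}dt,\qquad Z_n(t)=\frac{\Phi_n(t)}{\operatorname{sinc}(ht)},\tag{3.1}$$
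where $W$ is a window. For narrow errors a deterministic window suffices. For wider errors we average the statistics $Z$ from the two halves of the sample, and use their agreement to select the window.

### 3.2. The exact mean integrated squared error

Define
$$\rho_n=\min_{0<T\le\pi/h}\Big\{Q_*T^{-2s}+\frac1{\pi n}\int_0^T\frac{W_T(t)^2}{\operatorname{sinc}^2(ht)}\,dt\Big\}.\tag{3.2}$$

**Theorem 3.1.** *Let $s>0$ and $p\ge1$, let $\Theta$ be nondegenerate, and let $h=h_n$ be known.*

(i) *If $nh^{2s+2}\to\infty$ and $h/n\to0$, in particular if $h$ is fixed, then*
$$\mathcal R_n\sim P_s\,\Lambda\,(h/n)^{2s/(2s+3)} .$$

(ii) *If $nh^{2s+2}\to0$, then $\mathcal R_n\sim\rho_n$. If in addition $nh^{2s+1}\to\infty$, then*
$$\mathcal R_n\sim Q_*\,(h/\pi)^{2s}.$$

(iii) *If $nh^{2s+2}\asymp1$, then $\mathcal R_n\asymp h^{2s}$.*

### 3.3. Proof of Theorem 3.1: upper bounds

We begin with the error of $Z_n$. Write $\Gamma=(\Gamma_1,\dots,\Gamma_n)$.

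**Lemma 3.2.** *Let $f\in L^2$ be a density with $G=G(f)<\infty$, and let $n\ge1+h$. Then $Z_n-\varphi=\xi+\beta$, where $\beta$ is a function of $\Gamma$, $\mathbb E(\xi\mid\Gamma)=0$, and the following hold for every symmetric $B\subset[-\tau,\tau]$.*

(a) *$\mathbb E|\xi(t)|^2\le(1+1/m)(ht)^2\varrho(t)/n$. Here $\varrho\ge0$ is even and $\pi/h$-periodic, has average $G/h$ over a period, and satisfies $\varrho(t)\le1/\sin^2(ht)$.*

(b) *$\mathbb E|\beta|_B^2\le8\|f\|^2\tau^2\min(h,h^2)/n$.*

(c) *$\mathbb E\langle a,\xi\rangle_B^2\le\tau^2|a|_B^2\,(G+h)/n$ for every Hermitian $a$.*

*Proof.* Let $x+d_j(x)$ be the first point of $\Gamma_j$ in $[x,\infty)$, and let $A_j=\{x:d_j(x)<\ell_j\}$. Each $x$ belongs to the $m$ sets $A_j$ with the smallest values of $d_j(x)$, and to no others. Put
$$F_n(x)=\frac1m\sum_j1_{A_j}(x)\,1\{X_j\le x+d_j(x)\},\qquad \bar F_n=\mathbb E(F_n\mid\Gamma).$$
For $z\in\Gamma_j$, the events $X_j\le z$ and $Y_j+h\le z$ agree almost surely. Hence $g_n(y)=\{F_n(y+h)-F_n(y-h)\}/2h$. The same relation holds between the density of $Y$ and $F$. Since $F_n-F$ is integrable, Fourier transformation gives
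$$Z_n-\varphi=-it\,\mathcal F(F_n-F).$$
We take $\xi=-it\mathcal F(F_n-\bar F_n)$ and $\beta=-it\mathcal F(\bar F_n-F)$.

Given $\Gamma_j$, the variable $\ell_j/2h$ is the $m$-th order statistic of $n-1$ independent uniforms. So $\ell_j$ is independent of $\Gamma_j$, and
$$\mathbb E\ell_j^2=4h^2\,\frac{m(m+1)}{n(n+1)}.\tag{3.3}$$

For (a), write $\Phi_n(t)=\sum_jc_j(t)e^{itY_j}$, where $c_j$ depends only on $\ell_j$ and $|c_j|\le\ell_j/(2hm)$. The $Y_j$ are independent given $\Gamma$. By (3.3), the stated inequality holds with
$$\varrho(t)=\mathbb E\,\mathbb V\mathrm{ar}(e^{itY_1}\mid\Gamma_1)/\sin^2(ht),$$
and the numerator is at most one.

Let $N$ be the number of points of $\Gamma_1$ between $X_1$ and an independent copy $X'$. Then $\mathbb EN=G/2h$, and the midpoints of the two cells are $2hN$ apart. Thus
$$\varrho(t)=\frac{\mathbb E\{1-\cos(2hNt)\}}{\sin^2(ht)}=2\,\mathbb E\,\frac{\sin^2(Nht)}{\sin^2(ht)} .$$
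The Fejér kernel $\sin^2(Nx)/\sin^2x$ has average $N$ over a period, which proves (a).

For (b), let $d(x)$ be the $m$-th smallest of the $d_j(x)$. Its law does not depend on $x$, and $\mathbb Ed(x)^2\le8h^2m^2/n^2$. We have
$$0\le\bar F_n(x)-F(x)\le F(x+d(x))-F(x),$$
and $\|F(\cdot+d)-F\|\le d\|f\|$ for constant $d$. Therefore
$$\mathbb E\|\bar F_n-F\|^2\le\frac{8h^2m^2\|f\|^2}{n^2}\le\frac{8h^2\|f\|^2}{(1+h)n},$$
and Plancherel's formula gives (b).

For (c), write $\langle a,\xi\rangle_B=\int e\,(F_n-\bar F_n)$, where $e$ is real and $\|e\|\le\tau|a|_B$. The function $F(1-F)$ is at most $1/4$, and its upper level sets are intervals. Counting grid points in each level set gives
$$\sum_{z\in\Gamma_j}F(z)\{1-F(z)\}\le\frac1{2h}\cdot\frac G2+\frac14=\frac{G+h}{4h}.$$
Given $\Gamma$, the function $F_n-\bar F_n$ is a sum of independent centered terms. The $j$-th is supported on $A_j$, and its expected squared norm is at most $\ell_j(G+h)/(4hm^2)$. By the Cauchy–Schwarz inequality,
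$$\mathbb E\langle a,\xi\rangle_B^2\le\frac{G+h}{4hm^2}\int e(x)^2\,\mathbb E\sum_j\ell_j1_{A_j}(x)\,dx .$$
Since $P(x\in A_j\mid\ell_j)=\ell_j/2h$, the inner expectation is at most $4hm^2/n$ by (3.3). □

The moment bound forces part of the Sobolev norm to lie at low frequencies. The next lemma makes this precise. Put
$$Q_\tau(f)=\frac1{2\pi}\int_{|t|>\tau}|t|^{2s}|\varphi(t)|^2dt .$$
Call $f\in\Theta$ *regular* if it is everywhere positive, $\|f\|_r<\infty$ for all $r\ge0$, $\|f\|_s^2<Q$, and $D_p(f)<M$.

**Lemma 3.3.** *The suprema in* (2.1) *are unchanged when restricted to regular densities. Moreover, as $\tau\to\infty$,*
$$\sup_{f\in\Theta}Q_\tau(f)\le Q_*+o(1),\qquad \sup_{f\in\Theta}Q_\tau(f)^\alpha G(f)^{1-\alpha}\le\Lambda+o(1).$$

*Proof.* Let $X^\circ$ be independent of $X$, with a Schwartz density $f^\circ$ and characteristic function $\varphi^\circ$. Put $\gamma=M/\{M+2D_p(f^\circ)/\tau\}$, and let $f_\tau$ be the density of $\gamma(X+X^\circ/\tau)$. The inequalities of Minkowski and Jensen give $D_p(f_\tau)<M$ and $G(f_\tau)\ge\gamma G(f)$. Also
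$$\|f_\tau\|_s^2=\frac{\gamma^{-2s-1}}{2\pi}\int|t|^{2s}|\varphi(t)|^2|\varphi^\circ(t/\tau)|^2dt\le\gamma^{-2s-1}\|f\|_s^2 .$$
If $X^\circ$ is normal and $\|f\|_s^2<Q$, then $f_\tau$ is regular for large $\tau$. Since $\gamma\to1$, the first assertion follows.

Next take $\varphi^\circ$ supported in $[-1,1]$. Then $\|f_\tau\|_s^2\le Q-Q_\tau(f)+r_\tau$, where $r_\tau=Q(\gamma^{-2s-1}-1)\to0$. So either $Q_\tau(f)\le r_\tau$, or else $f_\tau\in\Theta$ and
$$Q_\tau(f)-r_\tau\le Q_*,\qquad \{Q_\tau(f)-r_\tau\}^\alpha\{\gamma G(f)\}^{1-\alpha}\le\Lambda .$$
As $G(f)\le M$, the remaining assertions follow. □

**Parts (ii) and (iii).** Here $h\to0$ and $m\to\infty$. For $0\le t\le T\le\pi/h$ we have $\operatorname{sinc}(\pi t/T)\le\operatorname{sinc}(ht)\le1$, and $(1-x^s)/\operatorname{sinc}(\pi x)$ is bounded on $[0,1)$. So the integral in (3.2) is continuous in $T$ and is $\asymp T$, uniformly in $h$. It follows that the minimum is attained, that $\rho_n\to0$, and that a minimizer $T$ tends to infinity.

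Use (3.1) with $W=1$ on $[-\sqrt T,\sqrt T]$ and $W=W_T$ elsewhere. Then $|1-W(t)|\le|t/T|^s1\{|t|>\sqrt T\}$, and Lemma 3.2(a) gives
$$\mathbb E\,|W\xi-(1-W)\varphi|_{\mathbb R}^2\le Q_{\sqrt T}(f)\,T^{-2s}+\frac{1+1/m}{\pi n}\Big\{\int_0^T\frac{W_T^2}{\operatorname{sinc}^2(ht)}dt+O(\sqrt T)\Big\}.$$
By Lemma 3.3 this is at most $(1+o(1))\rho_n$, uniformly on $\Theta$. By Lemma 3.2(b),
$$\mathbb E|W\beta|_{\mathbb R}^2\ll T^2h^2/n\ll1/n=o(\rho_n).$$
The triangle inequality gives $\mathcal R_n\le(1+o(1))\rho_n$. Finally,
$$Q_*(h/\pi)^{2s}\le\rho_n\le Q_*(h/\pi)^{2s}+O(1/(nh)),$$
so $\rho_n\sim Q_*(h/\pi)^{2s}$ whenever $nh^{2s+1}\to\infty$. This proves the upper bounds in (ii) and (iii).

**Part (i).** Put
$$T_*=(n/h)^{1/(2s+3)},\qquad H=1+1/h .$$
The hypothesis of (i) is equivalent to $T_*/H\to\infty$, and the claimed risk is $P_s\Lambda T_*^{-2s}$. Let $\delta$ and $\tau_0$ be any sequences with
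$$\delta\to0,\qquad \tau_0\ge H\delta^{-3},\qquad \tau_0/T_*\to0 .\tag{3.4}$$
One choice is $\delta=(H/T_*)^{1/4}$ and $\tau_0=\delta T_*$. For $i\ge0$ define
$$\tau_i=\tau_0(1+\delta)^i,\qquad B_i=\{t:\tau_i<|t|\le\tau_{i+1}\},\qquad \sigma_i^2=\frac{h\delta\tau_i^3}{\pi n},$$
and abbreviate the subscript $B_i$ to $i$.

Suppose $Z$ is computed from $n'\ge1+h$ observations, with $m'$ the corresponding value of $m$, and let $\eta=Z-\varphi$. The integral of $\varrho$ over an interval of length $x$ is at most $(G/h)(x+\pi/h)$. Also $H/(\delta\tau_i)\le\delta^2$. Lemma 3.2 therefore gives, uniformly on $\Theta$,
$$\begin{aligned}
v&:=\mathbb E|\eta|_i^2\le\frac n{n'}\Big(1+\frac1{m'}\Big)\{G(f)+C\delta\}\,\sigma_i^2,\\
w&:=\sup_{|a|_i=1}\mathbb E\langle a,\eta\rangle_i^2\le C\,\frac n{n'}\,\frac H{\delta\tau_i}\,\sigma_i^2 .
\end{aligned}\tag{3.5}$$

Now compute $Z'$ and $Z''$ from two disjoint subsamples of size $\lfloor n/2\rfloor$, and put
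$$\bar Z=\tfrac12(Z'+Z''),\qquad \hat\lambda_i=\frac{(\langle Z',Z''\rangle_i)_+}{|\bar Z|_i^2}\in[0,1],\qquad \mathcal L_i=|\hat\lambda_i\bar Z-\varphi|_i^2 ,$$
with $0/0=0$.

**Lemma 3.4.** *Under* (3.4), *for all large $n$, all $f\in\Theta$, all $i\ge0$ and all $\lambda\in[0,1]$,*
$$\mathbb E\mathcal L_i\le(1+\delta)(1-\lambda)^2|\varphi|_i^2+\{\lambda^2G(f)+C\delta\}\sigma_i^2 .$$

*Proof.* We drop the index $i$. For large $n$ we have $n/(1+h)=T_*^{2s+3}/H\ge\delta^{-9}$. Hence $m'\ge1/\delta$ and $n/n'\le2+\delta$, and (3.5) becomes
$$v\le2\{G(f)+C\delta\}\sigma^2,\qquad w\le C\delta^2\sigma^2 .$$
Let $\eta',\eta'',\bar\eta$ be the errors of $Z',Z'',\bar Z$. Put $\zeta=\langle\varphi,\bar\eta\rangle/|\varphi|$, with $\zeta=0$ if $|\varphi|=0$. Expanding the square,
$$|\lambda\bar Z-\varphi|^2=\big\{\lambda^2|\bar Z|^2-2\lambda\langle Z',Z''\rangle\big\}+|\varphi|^2+2\lambda\big\{|\varphi|\zeta+\langle\eta',\eta''\rangle\big\}.$$
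The first expression in braces is a quadratic minimized over $[0,1]$ at $\hat\lambda$. With $d=|\hat\lambda-\lambda|\le1$, it follows that
$$\mathcal L-|\lambda\bar Z-\varphi|^2\le-d^2|\bar Z|^2+2d|\varphi||\zeta|+2|\langle\eta',\eta''\rangle| .$$
Since $|\varphi|\le|\bar Z|+|\bar\eta|$ and $|\zeta|\le|\bar\eta|$, the right side is at most $3|\zeta||\bar\eta|+2|\langle\eta',\eta''\rangle|$. We have $\mathbb E\zeta^2\le w$ and $\mathbb E|\bar\eta|^2\le v$. By independence, $\mathbb E\langle\eta',\eta''\rangle^2\le vw$. So the right side has expectation at most $5\sqrt{vw}\le C\delta\sigma^2$.

Finally, $|\mathbb E\eta'|^2\le w$, whence
$$\mathbb E|\lambda\bar Z-\varphi|^2\le(1-\lambda)^2|\varphi|^2+2(1-\lambda)|\varphi|\sqrt w+\lambda^2(v+w)/2 .$$
The middle term is at most $\delta(1-\lambda)^2|\varphi|^2+w/\delta$, and the lemma follows. □

We now complete the upper bound in (i). Let $I$ be the first index with $\tau_I\ge\delta^{-1/4}T_*$. Estimate $\varphi$ by $\bar Z$ on $[-\tau_0,\tau_0]$, by $\hat\lambda_i\bar Z$ on $B_i$ for $i<I$, and by zero elsewhere. Let $\hat f$ be the inverse Fourier transform.

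By Lemma 3.2, the frequencies $|t|\le\tau_0$ contribute $O(h\tau_0^3/n)=o(T_*^{-2s})$ to the risk. Those beyond $\tau_I$ contribute at most $Q\tau_I^{-2s}=o(T_*^{-2s})$. Also
$$\delta\sum_{i<I}\sigma_i^2\ll\delta h\tau_I^3/n\ll\delta^{1/4}T_*^{-2s}.\tag{3.6}$$
For any $T>0$, apply Lemma 3.4 with $\lambda=W_T(\tau_i)$. On $B_i$ we have $1-\lambda\le|t/T|^s$ and $\lambda\le W_T(t/(1+\delta))$. Thus
$$\sum_{i<I}\mathbb E\mathcal L_i\le(1+\delta)^3\Big\{Q_{\tau_0}(f)T^{-2s}+\frac{hG(f)}{\pi n}\int_0^Tt^2W_T^2\,dt\Big\}+o(T_*^{-2s}),$$
uniformly in $f$ and $T$. The estimator does not involve $T$, so we may minimize over $T$ separately for each $f$. As $\tau_0\to\infty$, (2.2) and Lemma 3.3 give
$$\sup_{f\in\Theta}\mathbb E\|\hat f-f\|^2\le(P_s\Lambda+o(1))\,T_*^{-2s}.\tag{3.7}$$

### 3.4. Proof of Theorem 3.1: lower bounds

Fix a regular density $f_0$ with distribution function $F_0$. Put
$$q=Q-\|f_0\|_s^2,\qquad g_0=f_0*f_\varepsilon,\qquad \mathcal I(u)=\int\frac{(u*f_\varepsilon)^2}{g_0}.$$
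In this subsection, constants may also depend on $f_0$ and on the other objects held fixed as $n\to\infty$.

Suppose $u$ has integral zero, is supported in a fixed compact interval, and satisfies $\|u\|_\infty\to0$. Then
$$f_0+u=(1+o(1))f_0\quad\text{uniformly on }\mathbb R.\tag{3.8}$$
So $f_0+u$ is eventually a density with $D_p\le M$, and it belongs to $\Theta$ provided $\|f_0+u\|_s^2\le Q$.

Our perturbations have the following form. Fix nonzero real functions $e_1,\dots,e_{l_0}\in C_c^\infty(\mathbb R)$. Let $L,T>0$ and a positive function $\kappa$ on $(0,T]$ be given, all three possibly depending on $n$. For fixed $\omega\in(0,1)$, let the index $j$ run through all choices of

- an integer $1\le l_j\le l_0$,
- a frequency $t_j\in(\pi/L)\mathbb Z\cap[\omega T,T)$,
- a function $\chi_j(x)$ equal to $\sqrt2\cos(t_jx)$ or $\sqrt2\sin(t_jx)$.

Put
$$\psi_j=\kappa(t_j)(e_{l_j}\chi_j)',\qquad u_\theta=\sum_j\theta_j\psi_j=\Big(\sum_le_la_l\Big)',\qquad V(t)=2Lt^2\kappa(t)^2\sum_l\|e_l\|^2 ,$$
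where $a_l=\sum_{j:l_j=l}\theta_j\kappa(t_j)\chi_j$ has period $2L$. The $\psi_j$ need not be orthogonal in $L^2$.

**Lemma 3.5.** *Suppose that $T\to\infty$, $LT\to\infty$, $V$ is nondecreasing on $(0,T]$, and*
$$\frac1{\pi n}\int_0^TW_T(1-W_T)V\,dt=qT^{-2s}.\tag{3.9}$$
*Suppose also that, for each fixed $\omega\in(0,1)$, we have $V(T)\ll V(\omega T)$ and $\mathcal I(u_\theta)\le(1+o(1))\sum_j\theta_j^2$ uniformly in $\theta$. Then*
$$\mathcal R_n\ge(1-o(1))\Big\{qT^{-2s}+\frac1{\pi n}\int_0^TW_T^2V\,dt\Big\}.$$

*Proof.* **Step 1: the prior.** Fix $\omega$. Let the $\theta_j$ be independent centered normal variables with variances $\nu_j=\{(T/t_j)^s-1\}/n$, and put
$$c_j=(n+1/\nu_j)^{-1}=W_T(t_j)/n .$$
The assumptions give $V\asymp nT^{-2s-1}$ on $[\omega T/2,T]$. There are $O(LT)$ indices, and
$$\nu_j\kappa(t_j)^2\ll L^{-1}T^{-2s-3}.\tag{3.10}$$
Since $\mathcal Fe_l$ decreases rapidly, $\|\psi_j\|_r^2\sim\kappa(t_j)^2t_j^{2r+2}\|e_{l_j}\|^2$ for each $r\ge0$, uniformly in $j$. The function $V$ is monotone and the mesh $\pi/L$ is $o(T)$, so sums over frequencies may be replaced by integrals:
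$$\sum_jc_j\|\psi_j\|^2\sim\frac1{\pi n}\int_{\omega T}^TW_TV,\qquad 
\mathbb E\|u_\theta\|_s^2\sim\frac{T^{2s}}{\pi n}\int_{\omega T}^TW_T(1-W_T)V .\tag{3.11}$$
The interval $[\omega T/2,\omega T]$ carries a fraction of the integral (3.9) that is bounded away from zero. Hence $\limsup\mathbb E\|u_\theta\|_s^2<q$.

**Step 2: the prior lies mostly in the class.** For fixed $A>1$, define the closed convex set
$$\mathcal K=\big\{\theta:\ \|u_\theta\|_\infty\le T^{-s/2},\ \ \|u_\theta\|^2\le AT^{-2s},\ \ \|f_0+u_\theta\|_s^2\le Q\big\}.$$
It contains $0$. By (3.8), for large $n$ we have $f_0+u_\theta\in\Theta$ for all $\theta\in\mathcal K$.

By (3.10), the normal variables $u_\theta(x)$ and $u_\theta'(x)$ have variances $O(T^{-2s})$ and $O(T^{2-2s})$, uniformly in $x$. They vanish outside a fixed interval. Hence $\mathbb E\|u_\theta\|^4\ll T^{-4s}$, and for even $k$,
$$\mathbb E\|u_\theta\|_\infty^k\le k\int\mathbb E\,|u_\theta|^{k-1}|u_\theta'|\ll T^{1-sk}.$$
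Taking $k>2/s$, Markov's inequality shows that the first constraint in $\mathcal K$ fails with probability $o(1)$. The second fails with probability at most $C/A^2$.

For the third, suppose $\sum_j\theta_j^2/\nu_j\le1$. The integral of a nonnegative $2L$-periodic function over a fixed interval is at most $C(1+L)$ times its average. Parseval's identity and (3.10) therefore give, for each integer $r\ge0$,
$$\|u_\theta\|_r^2\ll(1+L)\,T^{2r+2}\max_j\nu_j\kappa(t_j)^2\ll(1+1/L)\,T^{2r-2s-1}.$$
By Hölder's inequality the same bound holds for $r=s$, where it tends to zero. So $\|f_0+u_\theta\|_s$ is a Lipschitz function of the standardized variables $\theta_j/\sqrt{\nu_j}$, with constant $o(1)$. Its variance tends to zero by the Gaussian Poincaré inequality. Its second moment $\|f_0\|_s^2+\mathbb E\|u_\theta\|_s^2$ has upper limit less than $Q$. Altogether,
$$P(\theta\notin\mathcal K)\le C/A^2+o(1).\tag{3.12}$$

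**Step 3: the van Trees argument.** Let $\Pi$ be the Euclidean projection onto $\mathcal K$. Given $\theta$, draw the sample from $g_\theta=(f_0+u_{\Pi\theta})*f_\varepsilon$. The joint density of $\theta$ and the sample is locally Lipschitz in $\theta$, with score
$$S_j=-\theta_j/\nu_j+\sum_{i=1}^n\partial_{\theta_j}\log g_\theta(Y_i).$$
Given $\theta$, the summands are independent and centered. By (3.8), $g_\theta=(1+o(1))g_0$ uniformly. The derivative of $\Pi$ exists almost everywhere and has norm at most one. The assumption on $\mathcal I$ thus gives, for all real $z_j$,
$$\mathbb E\Big(\sum_jz_jS_j\Big)^2\le(1+o(1))\sum_jz_j^2/c_j .\tag{3.13}$$

Let $\hat f$ be any estimator, and let $\hat u$ be the projection of $\hat f-f_0$ onto the ball $\|u\|^2\le AT^{-2s}$. Integration by parts in $\theta_j$ gives $\mathbb E\{(\hat u-u_\theta)S_j\}=\psi_j$. Consequently
$$\sum_jc_j\|\psi_j\|^2=\mathbb E\int(\hat u-u_\theta)\sum_jc_jS_j\psi_j\,dx .$$
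Apply the Cauchy–Schwarz inequality, and then (3.13) with $z_j=c_j\psi_j(x)$. This yields
$$\mathbb E\|\hat u-u_\theta\|^2\ge(1-o(1))\sum_jc_j\|\psi_j\|^2 .$$

The event $\theta\in\mathcal K$ contributes at most $\sup_\Theta\mathbb E\|\hat f-f\|^2$ to the left side. By (3.12), its complement contributes at most
$$2AT^{-2s}P(\theta\notin\mathcal K)+2\{\mathbb E\|u_\theta\|^4\,P(\theta\notin\mathcal K)\}^{1/2}\le(C/A+o(1))T^{-2s}.$$
Letting $n\to\infty$ and then $A\to\infty$, we obtain from (3.11)
$$\mathcal R_n\ge\frac1{\pi n}\int_{\omega T}^TW_TV-o(T^{-2s}).$$
Extending the integral down to zero changes the right side by at most $\omega TV(T)/n\le C\omega T^{-2s}$, with $C$ independent of $\omega$. Let $\omega\to0$, write $W_T=W_T(1-W_T)+W_T^2$, and use (3.9). □

We next construct perturbations whose information is controlled for every $h$.

**Lemma 3.6.** *There are nonzero $e_1,e_2,\ldots\in C_c^\infty(\mathbb R)$, depending only on $f_0$, such that $2\sum_l\|e_l\|^2=G(f_0)$ and the following holds. For every $h>0$ and every finite family of smooth $2h$-periodic functions $a_l$,*
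$$\mathcal I\Big(\Big(\sum_le_la_l\Big)'\Big)\le\sum_l\frac1{2h}\int_0^{2h}a_l^2 .$$

*Proof.* Give $H_0^1(0,1)$ the inner product $\int b'\tilde b'$. Its reproducing kernel is $\min(x,y)-xy$. It has an orthonormal basis $b_l$ drawn from the dense subspace $C_c^\infty(0,1)$, and so $\sum_lb_l(x)^2=x(1-x)$. Put $e_l=b_l\circ F_0$. Then $\sum_l\|e_l\|^2=\int F_0(1-F_0)=G(f_0)/2$.

Let $\Psi=\sum_le_la_l$ and $x_k=x+2kh$. Then
$$\mathcal I(\Psi')=\frac1{2h}\int_0^{2h}\sum_{k\in\mathbb Z}\frac{\{\Psi(x_{k+1})-\Psi(x_k)\}^2}{F_0(x_{k+1})-F_0(x_k)}\,dx .$$
For fixed $x$, periodicity gives $\Psi(x_k)=b(F_0(x_k))$ with $b=\sum_la_l(x)b_l$. By the Cauchy–Schwarz inequality on each cell, the sum over $k$ is at most $\int_0^1b'^2=\sum_la_l(x)^2$. □

**Part (i).** Take the first $l_0$ functions of Lemma 3.6, with $L=h$ and $\kappa=1$. Then $\mathcal I(u_\theta)\le\sum_j\theta_j^2$, and
$$V(t)=hG_0t^2,\qquad G_0=2\sum_{l\le l_0}\|e_l\|^2 .$$
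The solution $T$ of (3.9) is a constant multiple of $T_*$, so $T\to\infty$ and $hT\to\infty$. Lemma 3.5 and (2.2) give
$$\mathcal R_n\ge(1-o(1))\,P_s\,q^\alpha(hG_0/n)^{1-\alpha}.\tag{3.14}$$
Let $n\to\infty$ and then $l_0\to\infty$, and take the supremum over regular $f_0$. By Lemma 3.3 this matches (3.7).

**Part (ii) when $nh^{2s+1}$ is bounded.** Take $l_0=1$ and a fixed $L$. Choose a smooth $e=e_1$ supported in $[-L,L]$ with $2Le^2\le f_0$. The number $\mu=2L\|e\|^2\le1$ can be made arbitrarily close to one by the choice of $L$ and $e$. Put $\kappa(t)=1/\{t\operatorname{sinc}(ht)\}$, so that $V(t)=\mu/\operatorname{sinc}^2(ht)$. Equation (3.9) reads
$$(hT)^{2s+1}\int_0^1\frac{x^s(1-x^s)}{\operatorname{sinc}^2(hTx)}\,dx=\frac{\pi q}{\mu}\,nh^{2s+1}.$$
The left side increases continuously from $0$ to $\infty$ as $hT$ runs through $(0,\pi)$. So there is a solution with $hT$ bounded away from $\pi$, and $T^{2s+1}\asymp n$. In particular $V$ is increasing and $V\asymp1$ on $(0,T]$.

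It remains to check the information bound. Write $u_\theta=ea'+e'a$ and $|\theta|^2=\sum_j\theta_j^2$. Over a period, $a$ has mean square $O(|\theta|^2/T^2)$, $a'$ has mean square $O(|\theta|^2)$, and $a'*f_\varepsilon$ has mean square exactly $|\theta|^2$. Since $e$ is Lipschitz and $h\to0$,
$$\|u_\theta*f_\varepsilon-e\cdot(a'*f_\varepsilon)\|\ll(h+1/T)|\theta|,\qquad \int\frac{e^2(a'*f_\varepsilon)^2}{f_0}\le|\theta|^2 .$$
Both $u_\theta*f_\varepsilon$ and $e$ are eventually supported in $[-L-1,L+1]$. There $f_0$ is bounded below and $g_0/f_0\to1$ uniformly. Hence $\mathcal I(u_\theta)\le(1+o(1))|\theta|^2$.

Lemma 3.5 now gives $\mathcal R_n\ge(1-o(1))\min(q/Q_*,\mu)\,\rho_n$. By Lemma 3.3, the minimum can be made arbitrarily close to one.

**Part (ii) when $nh^{2s+1}\to\infty$, and part (iii).** Two hypotheses suffice. Take $e_1$ from Lemma 3.6 and $0<q'<q$, and put
$$u=c\,\{\sqrt2\,e_1(x)\cos(\pi x/h)\}',\qquad c^2=q'(h/\pi)^{2s+2}/\|e_1\|^2 .$$
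As $h\to0$,
$$\|u\|_\infty\to0,\qquad \|u\|^2\sim q'(h/\pi)^{2s},\qquad \|u\|_s^2\to q' .$$
The cross term in $\|f_0\pm u\|_s^2$ is at most $2\|f_0\|_{2s}\|u\|\to0$ in absolute value. By (3.8), $f_0\pm u\in\Theta$ for large $n$.

Lemma 3.6 gives $\mathcal I(u)\le c^2$. So each of the two laws of the sample has $\chi^2$ divergence at most $e^{nc^2}-1$ from the law under $f_0$. Their total variation distance from each other is then at most $(e^{nc^2}-1)^{1/2}$. Since $\|z-u\|^2+\|z+u\|^2\ge2\|u\|^2$ for every $z$, averaging the two risks gives
$$\mathcal R_n\ge\|u\|^2\big\{1-(e^{nc^2}-1)^{1/2}\big\}.$$
In (ii) we have $nc^2\to0$, and we let $q'$ approach $Q_*$ using Lemma 3.3. In (iii) we fix $q'$ so small that $nc^2\le1/10$.

For a general sequence in (ii), every subsequence has a further subsequence along which $nh^{2s+1}$ is bounded or tends to infinity. The two cases treated therefore suffice, and Theorem 3.1 is proved. □

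**Remark 3.7.** Every density covered by Theorem 2.1 lies in a nondegenerate class with $p=2$. Part (i) recovers that rate uniformly over the class and gives the best possible constant. It also covers every $s>0$ and the endpoint $p=1$. In that case dilating $f$ until $G(f)=M$ only decreases $\|f\|_s$, so $\Lambda=Q_*^\alpha M^{1-\alpha}$ and
$$\mathcal R_n\sim\frac13\{(2s+3)Q_*\}^{3/(2s+3)}\Big\{\frac{s\,hM}{\pi(s+3)\,n}\Big\}^{2s/(2s+3)} .$$

**Remark 3.8.** The first moment is needed even locally. Let $f_0$ be a smooth positive density with $\|f_0\|_s^2<Q$ and $\int|x|f_0=\infty$. The proof of (3.14) used the moment bound only to keep the perturbed densities in $\Theta$. It therefore applies to the densities with $f\le2f_0$ and $\|f\|_s^2\le Q$, and now $G_0$ can be arbitrarily large. For fixed $h$, the minimax risk over this class, multiplied by $n^{2s/(2s+3)}$, tends to infinity.

**Remark 3.9.** The plateau in part (ii) is caused by the first zero of the error transform. The optimal cutoff approaches $\pi/h$ once $n$ is large compared with $h^{-2s-1}$. An admissible oscillation at that frequency, such as $u$ above, cannot be detected until $n$ has order $h^{-2s-2}$. Between these sample sizes, further observations do not reduce the minimax risk to first order.

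## 4. Adapting to an unknown class

The estimator in (3.7) uses the class only through $s$, which determines the range of blocks. In this section the data select the blocks instead.

Take $\delta=1/\log n$ and $\tau_0=H\log^6n$, and consider the blocks $B_i$ with $\tau_i\le n$. Put $K=\lceil\log n\rceil$. Compute $Z^{(1)},\dots,Z^{(2K)}$ from disjoint subsamples of size $\lfloor n/(2K)\rfloor$. *Retain* block $i$ if more than half of the numbers
$$U_{ik}=\langle Z^{(2k-1)},Z^{(2k)}\rangle_i,\qquad k=1,\dots,K,$$
exceed $2\delta\sigma_i^2$.

Estimate $\varphi$ by $\bar Z$ on $[-\tau_0,\tau_0]$, by $\hat\lambda_i\bar Z$ on each retained block, and by zero elsewhere. Project every value onto the closed unit disc, and let $\tilde f$ be the inverse Fourier transform. If the subsamples have fewer than $1+h$ observations, set $\tilde f=0$. This estimator depends only on the data and on $h$.

**Theorem 4.1.** *Let $s>0$ and $p\ge1$, and let $\Theta$ be nondegenerate. Suppose that*
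$$\min(nh^{2s+2},\,n/h)\big/(\log n)^{12s+18}\to\infty,$$
*as is the case for every fixed $h$. Then*
$$\sup_{f\in\Theta}\mathbb E\|\tilde f-f\|^2\sim\mathcal R_n\sim P_s\,\Lambda\,(h/n)^{2s/(2s+3)} .$$

*Proof.* The hypothesis says that $\tau_0/T_*\to0$, so (3.4) holds. For large $n$ it also gives $\lfloor n/(2K)\rfloor\ge1+h$ and $h\ge n^{-1/2}$. Hence $T_*\le n^{1/2}$ and $\tau_I\le n$.

For the small subsamples, (3.5) gives $v\le C\sigma_i^2/\delta$ and $w\le C\delta^4\sigma_i^2$. Expanding the inner product,
$$\mathbb E(U_{ik}-|\varphi|_i^2)^2\le6|\varphi|_i^2w+3vw\le C\delta\,(|\varphi|_i^2+\delta\sigma_i^2)^2 .$$
Call a block *weak* if $|\varphi|_i^2\le\delta\sigma_i^2$, and *strong* if $|\varphi|_i^2\ge4\delta\sigma_i^2$. For either kind, Chebyshev's inequality shows that $U_{ik}$ falls on the wrong side of the threshold with probability at most $C\delta$. The $K$ votes are independent, so the decision is wrong with probability at most $2^K(C\delta)^{K/2}=o(n^{-3})$.

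Let $\Omega$ be the event that every strong block and no weak block is retained. There are $O(\log^2n)$ blocks, so $P(\Omega^c)=o(n^{-2})$ uniformly on $\Theta$. Because of the projection, the loss is always $O(n)$. Thus $\Omega^c$ contributes $o(1/n)=o(T_*^{-2s})$ to the risk.

The projection does not increase the error, since $|\varphi(t)|\le1$. On $\Omega$, the loss on a block with $i<I$ is therefore at most $\mathcal L_i+4\delta\sigma_i^2$. By (3.6) and (3.7), the frequencies $|t|\le\tau_I$ contribute at most $(P_s\Lambda+o(1))T_*^{-2s}$.

On $\Omega$, the loss on a block with $i\ge I$ is at most
$$|\varphi|_i^2+\mathcal L_i\,1\{|\varphi|_i^2>\delta\sigma_i^2\}.$$
By Lemma 3.4 with $\lambda=0$, this has expectation at most $C|\varphi|_i^2$. These blocks together contribute at most $CQ\tau_I^{-2s}=o(T_*^{-2s})$. This proves the upper bound, and the lower bound is Theorem 3.1(i). □
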